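# Utility-based Dueling Bandits and the Limits of Generic Partial Monitoring Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial monitoring specifies a sequential decision problem by a loss matrix and a feedback matrix. Ideally, one generic algorithm would read these matrices and come close to the minimax regret of that particular game at the given horizon $T$. We determine whether this can be done in polynomial time. In the adversarial setting it cannot, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even for utility-based dueling bandits with an explicit list of possible utility vectors. Every polynomial-time learner suffers regret $\Omega(T^{3/4})$ on some such games whose minimax regret is at most $T^{1/2+\varepsilon}$. More generally, a minimax regret of $T^{\alpha}$, with $1/2\le\alpha<1$, becomes $T^{(1+\alpha)/2}$, and this exponent is tight. In the stochastic setting the answer is positive: we give one polynomial-time algorithm that is minimax optimal up to polylogarithmic factors in every finite game and at every horizon.

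## 1. Introduction

Partial monitoring (PM) models sequential decisions in which the learner observes a signal rather than its loss. For a fixed finite game, the minimax regret is zero or grows as $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014). This classification leaves the dependence on the game open. Gajane and Urvoy (2015) showed the cost of that omission on $K$-armed dueling bandits. The generic algorithms of the time guaranteed $\tilde{\mathcal O}(K\sqrt T)$, while the dedicated algorithm REX3 (Gajane et al., 2015) guarantees $\tilde{\mathcal O}(\sqrt{KT})$. They asked for generic algorithms that capture the structure of a game better.

Generic algorithms have since improved, mainly through *exploration by optimisation* (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). This method solves a convex program in each round and attains the optimal exponent of $T$ in every fixed game with finitely many actions (Lattimore, 2022). We study the strongest form of the question: can one efficient algorithm be nearly optimal in every game and at every horizon?

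We prove three results.

1. **Against an adversary it cannot.** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every efficient learner suffers $\Omega(T^{(1+\alpha)/2})$ on some dueling bandit games of minimax regret at most $T^{\alpha+\varepsilon}$, for any $\alpha\in[1/2,1)$ (Theorem 4).
2. **This exponent is tight.** In a game with $N$ actions and minimax regret $R$, an efficient learner attains $\mathcal O(\sqrt{TR\log N}+\log N)$ (Theorem 11).
3. **In the stochastic setting it can.** An efficient learner is within a factor $\mathcal O(\log^3T\,\log(NT))$ of one plus the minimax regret. A one-round quantity determines that regret up to logarithms (Theorem 12).

The hard games have size polynomial in $T$ and change with $T$, so they do not conflict with the classification. The learner is given their matrices in full.

### 1.1 Dueling bandits

Dueling bandits model learning from pairwise comparisons (Yue and Joachims, 2009). A utility-based game has $K$ arms and a known finite set $\mathbf M\subset[0,1]^K$ of utility vectors. In each round the environment picks a vector from $\mathbf M$ and the learner picks two arms. The learner gains the average of their two utilities. It observes only which utility is larger, or that they are equal.

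Gajane and Urvoy (2015) take $\mathbf M=\{0,1\}^K$. Other sets $\mathbf M$ express prior knowledge about how the arms are related.

### 1.2 Partial monitoring games

A game consists of a set $\mathbf N$ of $N\ge2$ actions, a set $\mathbf M$ of $M$ outcomes, a loss matrix $\mathcal L$ with rational entries in $[0,1]$, and a feedback matrix $\mathcal H$. In round $t\le T$ the learner plays $I_t$ and the outcome is $J_t$. The learner loses $\mathcal L(I_t,J_t)$ and sees only $\mathcal H(I_t,J_t)$. Its regret is

$$\max_{a\in\mathbf N}\ \mathbb E\sum_{t=1}^T\big[\mathcal L(I_t,J_t)-\mathcal L(a,J_t)\big].$$

A dueling bandit game is a PM game whose actions are pairs of arms and whose loss is one minus the gain.

In the *adversarial* setting the outcomes form an arbitrary sequence fixed in advance. In the *stochastic* setting they are independent draws from an unknown distribution. We write $R_T^{\rm adv}$ and $R_T^{\rm sto}$ for the minimax regrets over all learners, so that $R_T^{\rm sto}\le R_T^{\rm adv}$.

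The *size* of a game is the bit length of its two matrices. An *efficient learner* is a randomized algorithm that receives the matrices and $T$, and whose total running time is polynomial in the size and $T$. Throughout, $T\ge2$ and $[n]=\{1,\dots,n\}$.

## 2. A tree of graphs as a dueling bandit game

Fix integers $d\ge3$ and $n\ge2$, and put

$$s=\lceil n^{1-1/d}\rceil,\qquad m=s^d .$$

Fix an integer $k\ge m^2$, and put $T=km^2$ and $W=32dT$. A graph on $[n]$ is a *yes-graph* if it has an independent set of size $s$. It is a *no-graph* if all its independent sets have size at most $n^{1/d}$.

Consider the tree of depth $d$ in which each internal node $u$ has children $u(y,w)$, for $(y,w)\in[n]\times[W]$. A node counts as its own ancestor. Each internal node $u$ carries a graph $G_u$ on $[n]$.

Suppose the paths to two distinct leaves separate at $u$, through $u(y,w)$ and $u(y',w')$. These leaves are *compatible* if $y\ne y'$ and $y,y'$ are not adjacent in $G_u$. Every leaf is compatible with itself. This is a variant of the graph product used for gap amplification by Garey and Johnson (1976).

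**Definition 1 (Admissible trees).** A *marking* marks the root and, for each marked internal node $u$ and each $y\in[n]$, exactly one child $u(y,w)$. It marks nothing else. The tree is *admissible* if, for some marking, the marked internal nodes carry yes-graphs and the other internal nodes carry no-graphs.

A marking has at most $2n^{d-1}\le2m$ marked internal nodes.

**Outcomes.** An outcome is a triple $(j,x,z)$, where $j$ and $z$ are compatible leaves and $x\in\{0,\dots,k\}$. We call $j$ the *label* and $z$ the *target*.

**Moves.** A move consists of a *bet* and a *probe*. Each of the two is either empty or a pair $(j',i)$, with $j'$ a leaf and $i\in[k]$. The cost of a move is the sum of their costs, and empty ones cost $0$. Under the outcome $(j,x,z)$,

$$\text{bet }(j',i)\text{ costs }\begin{cases}-1&\text{if }(j',i)=(j,x),\\ 0&\text{if }j'=z\ne j,\\ 1&\text{otherwise,}\end{cases}\qquad\text{probe }(j',i)\text{ costs }\begin{cases}1&\text{if }j'=j,\\0&\text{otherwise.}\end{cases}$$

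**Questions.** Give the leaves distinct binary codes of the same minimal length. A move can be accompanied by a question of one of four types, with answer $1$ (yes) or $0$ (no).

1. For a binary vector $\xi$: is $\langle\xi,\mathrm{code}(j)\rangle$ odd?
2. For an internal node $u$: is $u$ an ancestor of neither $j$ nor $z$?
3. Is the probe equal to $(j,x)$?
4. For a threshold in $\{0,1\}$: is the cost of the bet at least this threshold?

**Definition 2 (Tree game).** The arms are the triples (move, question, sign), with sign $\pm1$. The utility of an arm under an outcome is

$$\frac{3-\text{cost}}{5}+\frac{\text{sign}\cdot\text{answer}}{5T}\in[0,1].$$

Two arms that differ only in their sign are *twins*. A duel between twins is a tie exactly when the answer is $0$, so it plays the move and reveals the answer.

The cost of a duel is the average cost of its two moves, and *cost regret* is regret measured in costs. The regret differs from one fifth of the cost regret by at most $1$. For fixed $d$, the matrices have size polynomial in $T$. They can be computed from the graphs in polynomial time, without reference to any marking.

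The idea of the construction is as follows. When a new label appears, the learner must spend about $k$ on probes, unless it already knows that bets on this label have fallen behind. Questions of type 2 provide this knowledge, but only if asked about the right nodes before the label appears. The right nodes are the marked ones, and recognizing them is NP-hard.

## 3. Basic concepts of partial monitoring problems

Let $\Delta_M$ and $\Delta_N$ be the probability simplices on outcomes and actions. Let $\boldsymbol l_a$ be row $a$ of $\mathcal L$, and put $\boldsymbol l_p=\sum_ap_a\boldsymbol l_a$ for $p\in\Delta_N$.

**Definition 3 (Signal matrices and gaps).** The signal matrix $\mathcal S_a$ maps $q\in\Delta_M$ to the law $\mathcal S_aq$ of the feedback of action $a$. The *gap* of $a$ is
$$r(a,q)=\boldsymbol l_a^\top q-\min_{a'}\boldsymbol l_{a'}^\top q .$$
We extend it linearly to $r(p,q)$.

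We use the squared Hellinger distance $\mathrm H^2(P,Q)=\sum_\sigma(\sqrt{P_\sigma}-\sqrt{Q_\sigma})^2$. It is jointly convex, and $\mathrm H$ is a metric that does not increase when we pass to marginals.

**Definition 4 (Priors).** A *prior* $\mu$ is a finitely supported distribution on $\Delta_M$. With $\bar q$ its mean, put
$$r_\mu(b)=\mathbb E_{q\sim\mu}r(b,q),\qquad D_\mu(b)=\mathbb E_{q\sim\mu}\mathrm H^2(\mathcal S_bq,\mathcal S_b\bar q),\qquad\rho_\mu=\min_br_\mu(b).$$

The difference $r_\mu(b)-r(b,\bar q)$ does not depend on $b$, so $r_\mu(b)=r(b,\bar q)+\rho_\mu$.

**Definition 5 (Balanced priors).** A prior is *balanced* if some $p\in\Delta_N$ has $r(p,q)\le8\rho_\mu$ for all $q$ in its support. Define
$$\Gamma_T=\sup_{\mu\text{ balanced}}\ \min_{b}\ \frac{r_\mu(b)}{1/T+D_\mu(b)}.$$

We use two published results.

**Theorem 1 (Håstad, 1999; Zuckerman, 2007).** For every fixed $d\ge3$, it is NP-hard to distinguish yes-graphs from no-graphs.

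**Theorem 2 (Exp3; Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).** On $K$ arms with any fixed sequence of losses in $[0,1]$, Exp3 with decreasing learning rates has expected regret at most $2\sqrt{tK\log K}$ after $t$ rounds, for every $t$.

We also need a change-of-measure inequality of a standard kind.

**Lemma 3.** Fix a learner and $q,\bar q\in\Delta_M$. If $f\in[0,1]$ is a function of the first $t$ actions and signals, then
$$\mathbb E_{\bar q}f\le2\,\mathbb E_qf+2\,\mathbb E_{\bar q}\sum_{i\le t}\mathrm H^2(\mathcal S_{I_i}q,\mathcal S_{I_i}\bar q).$$

*Proof.* Work under $\bar q$. Let $Z_i=Z_{i-1}V_i^2$, with $V_i\ge0$, be the likelihood ratio of $q$ to $\bar q$ after $i$ rounds. Given the past and $I_i$, we have $\mathbb EV_i^2\le1$ and $\mathbb EV_i=1-\mathrm H_i^2/2$, where $\mathrm H_i^2$ is the $i$-th summand.

Put $\phi(z)=(1-\sqrt z)_+^2$ and $u=\sqrt{Z_{i-1}}$. If $u\le1$, then $\mathbb E\phi(Z_i)\le\mathbb E(1-uV_i)^2\le(1-u)^2+\mathrm H_i^2$. If $u>1$, then $\mathbb E\phi(Z_i)\le\mathbb E(1-V_i)^2\le\mathrm H_i^2$. Hence $\mathbb E_{\bar q}\phi(Z_t)\le\mathbb E_{\bar q}\sum_i\mathrm H_i^2$.

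To conclude, use $1\le2z+2\phi(z)$ and $\mathbb E_{\bar q}[fZ_t]\le\mathbb E_qf$. ∎

## 4. Dueling bandits as a computationally hard game

**Theorem 4 (Dueling bandits: no efficient optimal learner).** Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\alpha\in[1/2,1)$ and $\varepsilon>0$. For every efficient learner there are infinitely many horizons $T$, and utility-based dueling bandit games of size polynomial in $T$, such that
$$R_T^{\rm adv}\le T^{\alpha+\varepsilon}$$
while the learner suffers regret at least $T^{(1+\alpha)/2}/200$ on some outcome sequence.

We first bound the minimax regret of tree games, and then the regret of efficient learners.

### 4.1 The minimax regret is small

**Lemma 5.** For fixed $d$, every admissible tree game has $R_T^{\rm adv}=\mathcal O(n^2k\log^4T)$.

*Proof.* The learner finds a marking as in Definition 1 by exhaustive search. It always duels twins, and in each round it draws the type of its question uniformly from the four types. It probes only in rounds of type 3. With $V$ the number of nodes, put
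$$\lambda=\lceil\log(2VT^2)\rceil,\quad B=\lceil8\lambda\sqrt T\rceil,\quad v=\lceil104dn^2(3+\log_2T)\rceil,\quad A=16\lambda vk+4B.$$

Fix an outcome sequence $(j_t,x_t,z_t)$. Over the first $t$ rounds, define:

- $L_t(j,i)$, the total cost of the bet $(j,i)$;
- $C_t(j)$, the number of rounds with label $j$;
- $U_t(u)$, the number of rounds in which $u$ is an ancestor of neither the label nor the target.

Then
$$L_t(j,i)\ge U_t(j)-C_t(j).\tag{1}$$

*Step 1: estimating the counts.* In a round of type 1, draw $\xi$ uniformly and add $4(-1)^{\text{answer}+\langle\xi,\mathrm{code}(j)\rangle}$ to a counter $\hat C(j)$, for every leaf $j$. This is the Hadamard frequency estimator (see Bassily et al., 2017). It is unbiased for $C_t(j)$ and has independent increments in $[-4,4]$.

In a round of type 2, draw $u$ uniformly from the $Y\le2m$ marked internal nodes, and add $4Y$ times the answer to a counter $\hat U(u)$. Then $\hat U_t(u)/(4Y)$ is binomial with mean $U_t(u)/(4Y)$, and $4Y\lambda\le B$.

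A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. These bounds, Hoeffding's inequality and a union bound show that the following event $\mathcal E$ has probability at least $1-1/T$. For all $t$, all leaves $j$ and all marked internal nodes $u$,
$$|\hat C_t(j)-C_t(j)|\le B,\qquad\tfrac12U_t(u)-B\le\hat U_t(u)\le2U_t(u)+B.$$

*Step 2: listing leaves.* The learner keeps a list of at most $v$ leaves. At the end of each round $t$ it scans the unlisted leaves. If there is room, it adds $j$ and records $\tau_j=t$ whenever the following three conditions hold:

- (i) $\hat C_t(j)\ge4B$;
- (ii) $\hat U_t(u)\le2\hat C_t(j)$ for every marked internal ancestor $u$ of $j$;
- (iii) the sum of $\hat C_{\tau_{j'}}(j')$ over listed leaves $j'$ incompatible with $j$ is at most $2\hat C_t(j)$.

On $\mathcal E$, condition (i) gives $C_{\tau_j}(j)\ge\frac34\hat C_{\tau_j}(j)$.

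We claim that on $\mathcal E$ the rule would list at most $v$ leaves even without the size limit. Group the listed leaves into classes according to the power of two $\nu$ with $\nu\le\hat C_{\tau_j}(j)<2\nu$. There are at most $3+\log_2T$ classes. Fix one of them.

At each depth, at most 26 marked internal nodes have a descendant in the class. To see this, order these nodes as $u_1,u_2,\dots$ by the first times $t_1\le t_2\le\cdots$ at which a descendant in the class is listed. Suppose there are at least 24 of them. By round $t_{24}$, 24 distinct leaves have each been the label at least $3\nu/4$ times, so $t_{24}\ge18\nu$. For $e\ge24$, conditions (i) and (ii) give
$$U_{t_{24}}(u_e)\le U_{t_e}(u_e)\le2\big(\hat U_{t_e}(u_e)+B\big)<9\nu\le t_{24}/2.$$
So $u_e$ is an ancestor of the label or the target in more than half of the first $t_{24}$ rounds. Each round has at most two such ancestors at this depth. Hence at most three indices $e\ge24$ exist.

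By (iii), each leaf of the class is incompatible with at most three earlier leaves of the class. Greedy colouring therefore gives a pairwise compatible subset $J$ that contains at least a quarter of the class.

At any node $u$, the children with a descendant in $J$ have distinct first coordinates, and these form an independent set of $G_u$. An unmarked node thus has at most $(n^{1/d})^d=n$ descendants in $J$. Each leaf in $J$ descends from a child of its deepest marked internal ancestor, and this child is unmarked or is a leaf. Hence $|J|\le26d\cdot n\cdot n$. The class has at most $104dn^2$ leaves, which proves the claim.

Next, on $\mathcal E$,
$$L_t(j,i)\le-5B\quad\Longrightarrow\quad j\text{ is listed by the end of round }t.\tag{2}$$
Indeed, (1) gives $\hat C_t(j)\ge4B+U_t(j)$, which implies (i). It also implies (ii), because $U_t(u)\le U_t(j)$ for ancestors $u$ of $j$. Finally, every round whose label is incompatible with $j$ counts in $U_t(j)$. So the sum in (iii) is at most $\frac43U_t(j)$.

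*Step 3: probing.* For $j$ listed before round $t$, put
$$\theta_t(j)=\frac{16\lambda}{A+\big(\hat C_{t-1}(j)-\hat C_{\tau_j}(j)\big)_+},$$
and put $\theta_t(j)=0$ for other leaves. In a round of type 3, choose each probe $(j,i)$ with probability $\theta_t(j)$, and the empty probe otherwise. This is possible because $A\ge16\lambda vk$. A positive answer is a *hit* of $(j,i)$.

Let $c_t(j)=C_{t-1}(j)-C_{\tau_j}(j)$. On $\mathcal E$, since $A\ge4B$, listed leaves satisfy
$$\frac{8\lambda}{A+c_t(j)}\le\theta_t(j)\le\frac{32\lambda}{A+c_t(j)}.$$
Summing $\theta_t(j_t)/4$ over rounds shows that the expected number of hits is at most
$$Q=8\lambda v(1+\log T)+1.$$
The same sum shows that the expected cost of all probes is at most $kQ$.

Fix $(j,i)$ and abbreviate $L_t=L_t(j,i)$. Let $\sigma$ be the round of its first hit, or $T$ if there is none. Suppose that $\mathcal E$ holds and $L_\sigma<-5B-A$. Since $L_t$ moves by steps of at most one, (2) gives $\tau_j<\sigma$ and $L_{\tau_j}\ge-5B$. So $L_{t^*}=L_{\tau_j}-A$ for some $t^*\in(\tau_j,\sigma)$.

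If $c$ rounds in $(\tau_j,t^*]$ have label $j$, then at least $(A+c)/2$ of them have $x_t=i$. In each of these rounds, the conditional probability of a hit of $(j,i)$ is at least $2\lambda/(A+c)$. These probabilities sum to at least $\lambda$, yet no hit occurs.

The indicator of no hit so far, multiplied by the exponential of the sum of the conditional hit probabilities, is a nonnegative supermartingale. The event just described therefore has probability at most $e^{-\lambda}\le1/T$. Thus
$$\mathbb EL_\sigma\ge-5B-A-2.\tag{3}$$

*Step 4: betting.* In every round, Exp3 chooses the bet among the empty bet and the pairs hit so far. It is restarted after each hit. In a round of type 4, draw the threshold uniformly and give Exp3 the answer as its loss. In other rounds give it loss $0$. Given the past, this loss has mean $(1+\text{cost of the bet})/8$.

Condition on all randomness except that of Exp3. The hits and the losses that each bet would receive are then fixed. Take as comparator either the empty bet throughout, or the strategy that makes the empty bet up to round $\sigma$ and bets $(j,i)$ afterwards. With $Z$ hits, Theorem 2 and the Cauchy–Schwarz inequality bound the regret of Exp3 against this comparator by $2(Z+1)\sqrt{T\log(T+1)}$.

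Now take expectations. The bet and the comparator of each round are independent of that round's type and threshold, so regret in costs is eight times regret in these losses. The second comparator costs $L_T-L_\sigma$. By (3), the cost regret is at most
$$16(Q+1)\sqrt{T\log(T+1)}+kQ+5B+A+2.$$
Since $\sqrt T\le k$ and $\lambda=\mathcal O(\log T)$, this is $\mathcal O(n^2k\log^4T)$. ∎

### 4.2 Efficient learners have large regret

Let $\mathcal D_1$ be any distribution on yes-graphs and $\mathcal D_0$ any distribution on no-graphs. Draw a marking by choosing the index $w$ of each marked child uniformly and independently. Then draw the graphs independently, from $\mathcal D_1$ at marked nodes and from $\mathcal D_0$ elsewhere.

For each yes-graph, fix an independent set of size $s$. Call a marked leaf *planted* if its path leaves each node $u$ through a vertex $y$ in the chosen independent set of $G_u$. There are $m$ planted leaves, and they are pairwise compatible. List them in lexicographic order as $j_1,\dots,j_m$.

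Split the $T$ rounds into $m$ phases of length $km$. In the *blind run* of a learner, the outcome throughout phase $e$ is $(j_e,0,j_e)$. An arm *names* the leaf of its bet and the node of its question, if it has them. Let $E_f$ be the following event: in some phase $e<f$ of the blind run, the learner plays an arm that names an ancestor of $j_f$ which is not an ancestor of $j_e$.

**Lemma 6.** If $\mathbb P(E_f)\le1/8$ for all $f\in[m]$, then the learner has regret at least $km/110-1$ on some admissible tree game and some outcome sequence.

*Proof.* For $f\in[m]$ and $i\in[k]$, consider the sequence whose outcome is $(j_e,0,j_f)$ in each phase $e<f$, and $(j_f,i,j_f)$ from phase $f$ on. The bet $(j_f,i)$ with an empty probe is a cheapest move in every round. Hence every round contributes a nonnegative amount to the cost regret.

Couple the run on this sequence with the blind run by using the same internal randomness. Outside $E_f$, the arms played before phase $f$ have the same utilities in both runs, so the runs agree up to that phase. They continue to agree in phase $f$ until $(j_f,i)$ is used as a bet or a probe.

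Let $X_e$ be the number of indices $i$ such that $(j_e,i)$ is used as a bet or a probe in phase $e$ of the blind run. There are two cases.

- *Some $f$ has $\mathbb P(X_f\le k/2)\ge1/2$.* Choose $i$ uniformly. With probability at least $\frac38\cdot\frac12$, the runs agree through phase $f$ and the learner does not bet $(j_f,i)$ in that phase. The expected cost regret is at least $3km/16$.
- *Every $e$ has $\mathbb P(X_e>k/2)>1/2$.* Take $f=m$. For each $e<m$, with probability at least $3/8$ the event $E_m$ fails and $X_e>k/2$. Each index counted by $X_e$ then costs at least $1/2$. The expected cost regret is at least $\frac38(m-1)\frac k4\ge3km/64$.

In either case, some realization of the game and the sequence attains at least the expectation. ∎

**Lemma 7.** Fix $d$ and an efficient learner, and let $k$ be polynomially bounded in $n$. If $\mathbb P(E_f)>1/8$ for some $f$, then some Boolean circuit $\Phi$ satisfies
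$$\mathbb E_{G\sim\mathcal D_1}\Phi(G)-\mathbb E_{G\sim\mathcal D_0}\Phi(G)\ge\eta:=\frac1{16dn^d}.$$
Its size is bounded by a polynomial in $n$ that does not depend on $\mathcal D_0$ or $\mathcal D_1$.

*Proof.* For $h\in\{0,\dots,d\}$, let $u_h$ be the ancestor of $j_f$ at depth $h$. The planted leaves below $u_h$ are consecutive. Let $t_h$ be the number of rounds before the first of their phases; it depends only on $f$ and $h$.

Let $E_{f,h}$ be the event that $u_h$ is named in the first $t_h$ rounds of the blind run. Then $E_f\subseteq\bigcup_{h=1}^dE_{f,h}$. So $\mathbb P(E_{f,h})>1/(8d)$ for some $h\ge1$.

Write $u_h=u_{h-1}(y,w)$. Condition on the marks and graphs outside the $W$ subtrees rooted at the nodes $u_{h-1}(y,\cdot)$. These data determine $u_{h-1}$, $y$ and the outcomes of the first $t_h$ rounds, and they leave $w$ uniform.

Now modify the experiment: draw the graphs at the marked nodes in the subtree of $u_h$ from $\mathcal D_0$ instead of $\mathcal D_1$. All graphs in the $W$ subtrees are then independent draws from $\mathcal D_0$. The game and the first $t_h$ rounds of play are therefore independent of $w$. The learner names at most $2T$ nodes of depth $h$. In the modified experiment, $E_{f,h}$ thus has probability at most $2T/W=1/(16d)$.

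The two experiments differ in at most $n^d$ graphs. If we switch these one at a time, some switch lowers the probability of $E_{f,h}$ by at least $\eta$. By averaging, we can fix all the other graphs, the marking and the learner's coins so that this difference remains at least $\eta$.

The circuit has these data, the first $t_h$ outcomes and $u_h$ built in. It places its input graph at the remaining node, constructs the matrices and simulates $t_h$ rounds. It accepts if $u_h$ is named. ∎

*Proof of Theorem 4.* Take $d\ge\max(3,1+1/\varepsilon)$ and $k=\lceil m^{2\alpha/(1-\alpha)}\rceil\ge m^2$. Then $T$ is polynomial in $n$, and
$$T^\alpha\le k\le2T^\alpha,\qquad km=\sqrt{kT}\ge T^{(1+\alpha)/2},\qquad n^2\le T^{\varepsilon/2}.$$
The last inequality follows from $n^{d-1}\le m\le T^{1/4}$. By Lemma 5, for large $n$ every admissible tree game has $R_T^{\rm adv}\le T^{\alpha+\varepsilon}$.

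Suppose that, for all large $n$, an efficient learner has regret below $km/200$ on every admissible tree game and every outcome sequence. By Lemmas 6 and 7, for every pair $\mathcal D_0,\mathcal D_1$, some circuit of a fixed polynomial size has advantage $\eta$.

We remove the distributions by the minimax argument used in Nisan's proof of the hard-core lemma (Impagliazzo, 1995). Consider the finite zero-sum game in which one player picks a circuit $\Phi$ of this size, and the other picks a yes-graph $G_1$ and a no-graph $G_0$. The payoff is $\Phi(G_1)-\Phi(G_0)$. The value is at least $\eta$, so some distribution on circuits has
$$\mathbb E\Phi(G_1)-\mathbb E\Phi(G_0)\ge\eta\quad\text{for all such }G_1,G_0.$$

Following Adleman (1978), sample $\mathcal O(n^2/\eta^2)$ circuits from this distribution. By Hoeffding's inequality, some sample approximates $\mathbb E\Phi(G)$ within $\eta/3$ for all graphs $G$ on $[n]$. Thresholding the sample average gives a polynomial-size circuit that separates yes-graphs from no-graphs. By Theorem 1, $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎

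**Corollary 8.** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient learner has adversarial regret at most $(NMT)^{o(1)}(1+R_T^{\rm adv})$ in all PM games. This holds even for games with three feedback symbols.

## 5. Partial monitoring algorithms and their optimality

Our two algorithms share one step. It is a multiplicative variant of exploration by optimisation in the high-probability form of Foster et al. (2022). Lemmas 9 and 10 adapt their analysis and that of Lattimore and György (2021). The letters $d,k,m,n$ are free again from here on.

Put $\psi(x)=x/(1+x)$. A *step* takes a nonempty polytope $\mathcal C\subseteq\Delta_M$, a number $\gamma>0$ and positive weights $(w_a)$. A pair $(p,g)$ is *feasible* if $p\in\Delta_N$, $|g(a,b,\sigma)|\le1/2$, and $\sum_aw_ag(a,b,\sigma)\le0$ for every action $b$ and signal $\sigma$. Its value is
$$F(p,g)=\max_{a\in\mathbf N,\ q\in\mathcal C}\Big\{(\boldsymbol l_p-\boldsymbol l_a)^\top q-\gamma\sum_{b,\sigma}p_b\,(\mathcal S_bq)_\sigma\,\psi\big(g(a,b,\sigma)\big)\Big\}.$$
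The step computes a feasible pair and a number $v$ such that
$$\max(0,F(p,g))\le v\le\max(0,\min F)+1/T.$$
It then plays $I\sim p$, observes $\sigma$, and multiplies each $w_a$ by $1+g(a,I,\sigma)$.

In the variables $p$ and $y=p_bg$, the feasible set is a polytope. The function $p_b\psi(y/p_b)$ is concave, with partial derivatives bounded by $4$. So $F$ is convex and Lipschitz, and it can be evaluated with $N$ linear programs. A step therefore takes polynomial time whenever $\gamma$ is polynomially bounded, as it is below. Rounding $p$ and $g$ to a fine grid, with $g$ rounded down, keeps bit lengths polynomial.

**Lemma 9.** With the supremum taken over priors supported on $\mathcal C$,
$$\min F\le\sup_\mu\min_b\Big[r_\mu(b)-\frac{\gamma}{48}D_\mu(b)\Big].$$

*Proof.* By the minimax theorem, it suffices to respond to a given finitely supported distribution on pairs $(a,q)$. Let $\pi$ be the law of $a$, let $q^a=\mathbb E[q\mid a]$, and let $\mu$ be the law of $q^a$. Take $p$ to be the point mass at an action $b$. The first term of the objective then averages to at most $r_\mu(b)$.

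Normalize $w$ to sum to one, and put
$$P(a,\sigma)=\pi_a(\mathcal S_bq^a)_\sigma,\qquad Q(a,\sigma)=w_a(\mathcal S_b\bar q)_\sigma,\qquad x=\frac{P-Q}{P+Q},$$
with $0/0=0$. Take $g(a,b,\sigma)=x(a,\sigma)/2$, and $g=0$ for the other actions.

For each $\sigma$ we have $\sum_a(P+Q)x=0$. Hence $\sum_aQx=-\frac12\sum_a(P+Q)x^2\le0$, so $g$ is feasible. Since $(1+x)\psi(x/2)\ge x/2+x^2/6$ on $[-1,1]$,
$$\sum_{a,\sigma}P\,\psi(x/2)\ge\frac1{12}\sum_{a,\sigma}(P+Q)x^2\ge\frac1{12}\mathrm H^2(P,Q).$$
Finally,
$$\sqrt{D_\mu(b)}=\mathrm H(P,\pi\otimes\mathcal S_b\bar q)\le\mathrm H(P,Q)+\mathrm H(w,\pi)\le2\,\mathrm H(P,Q).\qquad∎$$

**Lemma 10.** Start from equal weights and run steps with fixed $\mathcal C$ and $\gamma$ up to a bounded stopping time. Suppose the outcomes are independent, with laws $q_t\in\mathcal C$. Then for every action $a$, the sum $X=\sum_t[(\boldsymbol l_{p_t}-\boldsymbol l_a)^\top q_t-v_t]$ satisfies $\mathbb Ee^{X/\gamma}\le N$.

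*Proof.* Let $1+g_t$ be the factor applied to $w_a$ in round $t$, and let $u_t$ be the conditional mean of $\psi(g_t)$. By the definition of $v_t$, we have $X\le\gamma\sum_tu_t$.

The conditional mean of $1/(1+g_t)$ is $1-u_t\le e^{-u_t}$. So $\prod_te^{u_t}/(1+g_t)$ is a supermartingale. The total weight never increases, which gives $\prod_t(1+g_t)\le N$. ∎

### 5.1 The adversarial setting

**Theorem 11.** There is an efficient learner whose adversarial regret, in every game and at every horizon, is
$$\mathcal O\big(\sqrt{T\,R_T^{\rm sto}\log N}+\log N\big).$$

*Proof.* Write $R=R_T^{\rm sto}$ and $\Lambda=1+\log N$. Run steps with $\mathcal C=\Delta_M$ and $\gamma=96n$, starting from $n=1$. Whenever the computed $v$ exceeds $n\Lambda/T$, double $n$, reset the weights and recompute before playing.

Let $n\le T$ and let $\mu$ be a prior. Let $p$ be the expected frequencies of the first $n$ actions of an optimal stochastic learner under $\bar q$. Apply Lemma 3 to $f=\frac1n\sum_{t\le n}r(I_t,q)$ and average over $q\sim\mu$. This gives
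$$\sum_bp_br_\mu(b)\le\frac{2R}{n}+2n\sum_bp_bD_\mu(b).$$
By Lemma 9, $\min F\le2R/n$.

Let $n^*$ be the least power of two that is at least $2+2\sqrt{TR/\Lambda}$. If $n^*>T$, the regret is trivially at most $n^*$. Otherwise $2R/n^*+1/T\le n^*\Lambda/T$, so $n$ never exceeds $n^*$. Apply Lemma 10 and Jensen's inequality between consecutive resets. The regret is at most $n^*\Lambda+192n^*\log N$. ∎

Since $R_T^{\rm sto}\le R_T^{\rm adv}$, the exponent $(1+\alpha)/2$ in Theorem 4 cannot be increased.

### 5.2 The stochastic setting

Put $\kappa=1+\lfloor\log_2T\rfloor$ and $\lambda=\lceil\log(NT^2)\rceil$. The algorithm runs in phases of lengths $n=1,2,4,\dots,2^{\kappa-1}$ and stops after round $T$. It maintains a distribution $\bar p\in\Delta_N$, initially uniform, and an accuracy $\delta$, initially $1$.

In a phase of length $n$, it resets the weights and runs $n$ steps with
$$\mathcal C=\{q\in\Delta_M:r(\bar p,q)\le\delta\},\qquad\gamma=\frac{n\delta}{8\lambda}.$$
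It then updates
$$\bar p\leftarrow\frac1n\sum_tp_t,\qquad\delta\leftarrow\frac\delta8+\frac1n\sum_tv_t.$$
If $\mathcal C$ is ever empty, it plays arbitrarily from then on. The algorithm needs neither $\Gamma_T$ nor the minimax regret as input.

**Theorem 12 (Stochastic games: an efficient optimal learner).** In every game and at every horizon:

1. the algorithm above has stochastic regret at most $\kappa(432\lambda\Gamma_T+2)+1$;
2. $\Gamma_T\le10^4\kappa^2R_T^{\rm sto}+192\kappa$.

In particular, its regret is $\mathcal O\big((1+R_T^{\rm sto})\log^3T\,\log(NT)\big)$.

*Proof of part 1.* Every prior on $\mathcal C$ has $\rho_\mu\le\delta$, so Lemma 9 always gives $\min F\le\delta$.

Suppose now that $n\delta\ge384\lambda\Gamma_T$, that is, $\gamma\ge48\Gamma_T$. A prior on $\mathcal C$ either has $\rho_\mu\le\delta/8$, or is balanced, with $\bar p$ as witness. In the second case, some $b$ has
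$$r_\mu(b)-\frac\gamma{48}D_\mu(b)\le\frac{\Gamma_T}T\le\frac\delta8.$$
So $\min F\le\delta/8$.

From one phase to the next, the product $n\delta$ therefore becomes at most $n\delta/2+2$ if $n\delta\ge384\lambda\Gamma_T$. Otherwise it becomes at most $\frac94n\delta+2$. By induction, $n\delta\le864\lambda\Gamma_T+4$ throughout.

Let $q$ be the true distribution, and suppose $q\in\mathcal C$ at the start of a phase. Apply Lemma 10 to an optimal action. By Markov's inequality, with probability at least $1-T^{-2}$,
$$\sum_tr(p_t,q)\le\sum_tv_t+\gamma\lambda=n\delta',$$
where $\delta'$ is the updated accuracy. Then $q$ also belongs to the next set $\mathcal C$, and the phase contributes at most $432\lambda\Gamma_T+2$.

Gaps are nonnegative, so we may treat the last phase as complete. Sum over the $\kappa$ phases. The failure events have total probability at most $1/T$ and contribute at most $1$. ∎

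*Proof of part 2.* Fix a balanced prior $\mu$, with witness $p$. Put
$$\rho=\rho_\mu,\qquad\delta=8\rho,\qquad\Gamma=\min_b\frac{r_\mu(b)}{1/T+D_\mu(b)}.$$
Then $\Gamma\le T\rho$ and $D_\mu(b)\le r_\mu(b)/\Gamma$ for all $b$. We may assume $\Gamma>192\kappa$, so that $\rho>1/T$.

The difficulty is that $r_\mu(b)$ may come from rare, large gaps, which a change of measure does not preserve. Averaging draws from $\mu$ turns these into frequent gaps of size $\delta$.

Let $q^{(m)}$ be the average of $m$ independent draws $q_1,\dots,q_m$ from $\mu$. Let $\nu$ be the law of $q^{(m)}$ when $m$ is uniform on $\{1,2,4,\dots,2^{\kappa-1}\}$. We claim that for every action $b$,
$$\mathbb E_{q\sim\nu}\min(r(b,q),\delta)\ge\frac\rho{6\kappa}.\tag{4}$$

Put $Y=r(b,q_1)$, $\theta_m=\mathbb P(Y\ge2m\delta)$ and $e_m=\mathbb E\min(r(b,q^{(m)}),\delta)$. Comparison with $p$ gives
$$r(b,q^{(m)})\ge\frac1m\sum_i\big[r(b,q_i)-r(p,q_i)\big]\ge\frac1m\max_ir(b,q_i)-\delta.$$
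Hence
$$e_m\ge\delta\big(1-(1-\theta_m)^m\big)\ge\tfrac\delta2\min(1,m\theta_m).$$
If $m\theta_m\ge1$ for some $m$, then (4) follows. Otherwise, use the pointwise bound
$$Y\le2\min(Y,\delta)+\sum_m2m\delta\,\mathbf 1\{Y\ge2m\delta\},$$
which holds because $Y\le1$ and $\delta>8/T$. Taking expectations gives $\rho\le\mathbb EY\le2e_1+4\sum_me_m\le6\sum_me_m$. This proves (4).

By convexity, we also have $\mathbb E_{q\sim\nu}\mathrm H^2(\mathcal S_bq,\mathcal S_b\bar q)\le D_\mu(b)$.

Take an optimal stochastic learner, with regret $R=R_T^{\rm sto}$. Put $n=\lfloor\Gamma/(192\kappa\rho)\rfloor$, so that $1\le n\le T$. Apply Lemma 3 to
$$f=\frac1{n\delta}\sum_{t\le n}\min(r(I_t,q),\delta)$$
and average over $q\sim\nu$. Using (4) and $r_\mu(b)=r(b,\bar q)+\rho$, we obtain
$$\frac1{48\kappa}\le\frac{2R}{n\delta}+\frac2\Gamma\,\mathbb E_{\bar q}\sum_{t\le n}r_\mu(I_t)\le\frac{2R}{n\delta}+\frac{2(R+n\rho)}\Gamma.$$
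The choice of $n$ gives $2n\rho/\Gamma\le1/(96\kappa)$ and $n\delta\ge\Gamma/(48\kappa)$. Therefore $\Gamma\le96\kappa(96\kappa+2)R\le10^4\kappa^2R$. ∎

**Corollary 13.** Given only the matrices of the binary $K$-armed dueling bandit game, this algorithm has stochastic regret $\tilde{\mathcal O}(\sqrt{KT})$.

*Proof.* The guarantee of REX3 (Gajane et al., 2015) bounds $R_T^{\rm adv}$, and hence $R_T^{\rm sto}$, by $\tilde{\mathcal O}(\sqrt{KT})$. ∎

### 5.3 Comparison with earlier algorithms

The quantity $\Gamma_T$ is a localized relative of the information ratio (Russo and Van Roy, 2016) and of the decision-estimation coefficient, or DEC (Foster et al., 2021). Localization and phases also appear in the DEC literature, notably in Foster, Golowich and Han (2023), whose upper bounds pay for estimating the model.

The closest characterization for PM is that of Lattimore (2022). It identifies the exponent of $T$, but not the factors that depend on the game. Foster et al. (2022) pay only $\log N$ for estimation, but their lower bounds require observed rewards. Chen et al. (2024) characterize convex model classes up to polynomial factors. For general model classes with hidden rewards, Foster, Foster, Golowich and Rakhlin (2023) show that such characterizations must have gaps. The proof of Theorem 12 uses the convexity of $\Delta_M$ in (4), and it needs no condition on how the regret grows with $T$.

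On the computational side, Brukhim et al. (2025) prove hardness for a bandit class with exponentially many actions and a succinct description. Assos et al. (2026) prove a statistical–computational gap for tracking in online convex optimization, under a planted-clique assumption. Theorem 4 concerns ordinary regret, and it allows time polynomial in the numbers of actions and outcomes.

**Table 1: Generic PM algorithms.**

| Algorithm | Setting | Guarantee | Optimality |
|---|---|---|---|
| GlobalExp3 (Bartók, 2013) | Adversarial | $\tilde{\mathcal O}(K\sqrt T)$ on dueling bandits | In $T$, for a fixed easy game |
| Exploration by optimisation (Lattimore, 2022) | Adversarial | Information-ratio bound | In the exponent of $T$, for a fixed game |
| Theorem 11 | Adversarial | $\tilde{\mathcal O}\big(\sqrt{T R_T^{\rm sto}}+1\big)$ | Best efficient exponent for $\alpha\ge1/2$, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ |
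| Theorem 12 | Stochastic | $\tilde{\mathcal O}(1+R_T^{\rm sto})$ | In every game and at every horizon |

## 6. Conclusion

We asked whether one efficient algorithm can exploit the structure of every partial monitoring game. In the stochastic setting it can, up to logarithmic factors. In the adversarial setting, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, utility-based dueling bandits already force a polynomial loss, and we found its exact exponent for minimax regrets of order at least $\sqrt T$. The exact exponent below $\sqrt T$ remains open, as does hardness under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## Appendix: Notation table

| Notation | Description |
|---|---|
| $N,\ M,\ T$ | Number of actions, number of outcomes, horizon |
| $R_T^{\rm adv},\ R_T^{\rm sto}$ | Adversarial and stochastic minimax regret |
| $\boldsymbol l_a,\ \mathcal S_a,\ r(a,q)$ | Loss vector, signal matrix and gap of action $a$ |
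| $r_\mu,\ D_\mu,\ \rho_\mu$ | Expected gap, information and least expected gap under a prior |
| $\Gamma_T$ | Regret-to-information ratio over balanced priors |
| $d,\ n,\ m,\ k$ (Sections 2 and 4) | Depth, graph order, number of planted leaves, bets per leaf |
| $(j,x,z)$ | Label, winning index and target of an outcome |
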